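# Exponentially Fading Memory of the LPV Kalman Gain Without Controllability, Under Ergodic Scheduling or a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman gain of a linear parameter-varying (LPV) model depends on the whole past of the scheduling signal. Cox and Tóth showed that the last $\tau$ samples determine the error covariance up to an exponentially small error, if the system is uniformly controllable and observable in one step. Without stabilizability, restarting the Riccati recursion from a fixed matrix can leave an error of order $1/\tau$. We show that restarting from $e^{-\gamma\tau}I$, with $\gamma>0$ small, restores the exponential rate. For bounded coefficients and nonsingular measurement noise, the steady-state covariance is then approximated exponentially well in three settings:

- almost surely, for stationary ergodic scheduling, under detectability alone;
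- in the mean, for i.i.d. scheduling, under uniform detectability and boundedly invertible dynamics;
- uniformly over a compact shift-invariant family of trajectories, under continuity, uniform detectability and a rank condition.

An example shows that no finite-memory approximation improves the almost sure exponent in general. For a known initial state and ergodic or uniformly recurrent scheduling, boundedness of the covariance is the only structural condition needed. Finally, we disprove the monotonicity of the gain error conjectured by Cox and Tóth.

## I. Introduction

Identification of *linear parameter-varying state-space* (LPV-SS) models is often carried out in the innovation form. The gain of this form depends on all past scheduling values, so a finite parametrization has to truncate it. Cox and Tóth [1, Thm. 1] justified this truncation using the stability result of [2]: a Riccati recursion restarted $\tau$ steps back reproduces the error covariance up to $C\xi^\tau$, with $\xi<1$. They assume that every state direction is excited and measured at every step, and that the dynamics are invertible.

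Exponential forgetting is known under weaker conditions. Anderson and Moore [3] require uniform stabilizability and detectability, and explicit rates under uniform controllability and observability are given in [4], [5]. The closest results are those of Bougerol on stationary ergodic coefficients, under weak controllability and observability [6] or almost sure stabilizability and detectability [7]. All of these results need the noise to reach every mode that is not exponentially stable. This excludes, for instance, a constant bias, or an integrator in an output-error model.

Without stabilizability, the time-invariant recursion still converges [8], [9], and stability of the filter is characterized in [10]. For time-varying systems with no process noise, see [11], [12]. However, the convergence can be as slow as $1/\tau$. To our knowledge, no exponential truncation bound is available for general detectable systems with ergodic coefficients.

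We obtain such a bound by letting the restart matrix shrink with $\tau$. A small initial covariance stays small along unexcited neutral modes, whereas it recovers exponentially fast on the range of the true covariance. After introducing the model (Sec. II), we prove this in an almost sure, a mean and a uniform version, and we also treat the known initial state used in [1] (Sec. III). We then pass to the gain, give examples on optimality, and disprove the inequality in [1, Conj. 1] (Sec. IV).

## II. Preliminaries

### Notation

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $|x|_W^2=x^\top Wx$. For $X\succeq0$, $X^\dagger$ is the pseudo-inverse, $\lambda_r(X)$ is the $r$-th largest eigenvalue, and $\lambda_+(X)$ is the smallest nonzero eigenvalue, with $\lambda_+(0)=1$. The constants $C,c>0$ do not depend on $t$ or $\tau$. Comparing ranges shows that, for $0\preceq Y\preceq X\preceq MI$,
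$$
Y\preceq\frac{\|Y\|}{\lambda_+(X)}X,\qquad\text{and}\qquad Y\succeq\frac{\lambda_r(Y)}{M}X\ \text{ if }\operatorname{rank}X\le r. \tag{1}
$$

### A. The LPV-SS representation

Consider
$$
\begin{aligned}
x_{t+1}&=\mathcal A(p_t)x_t+\mathcal B(p_t)u_t+\mathcal G(p_t)w_t,\\
y_t&=\mathcal C(p_t)x_t+\mathcal D(p_t)u_t+\mathcal H(p_t)v_t,
\end{aligned}\tag{2}
$$
with $x_t\in\mathbb R^n$ and matrices that depend measurably on $p_t\in\mathbb P$. The noise $(w,v)$ is white, Gaussian and independent of $p$, with covariance blocks $\Sigma_w,\Sigma_{wv},\Sigma_v$. Omitting the argument $p_t$, put $R_t=\mathcal H\Sigma_v\mathcal H^\top$, $J_t=\mathcal G\Sigma_{wv}\mathcal H^\top R_t^{-1}$ and
$$
A_t=\mathcal A-J_t\mathcal C,\qquad Q_t=\mathcal G\Sigma_w\mathcal G^\top-J_tR_tJ_t^\top\succeq0,\qquad S_t=\mathcal C^\top R_t^{-1}\mathcal C. \tag{3}
$$

**Throughout, $R_t$ is nonsingular and $A_t,Q_t,S_t$ are bounded on $\mathbb P$**, with $S_t\preceq\beta I$. The theorem of [1] additionally assumes the positive lower bounds
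$$
Q_t\succeq\alpha_2I,\qquad S_t\succeq\beta_1I,\qquad A_t^\top A_t\succeq\delta_2I. \tag{4}
$$

### B. The innovation form

The prior error covariance satisfies $P_{t+1}=f_t(P_t)$, and the gain of the innovation form is $K_t(P_t)$ [1, Lem. 1], where
$$
\begin{aligned}
f_t(X)&=Q_t+A_t(I+XS_t)^{-1}XA_t^\top,\\
K_t(X)&=J_t+A_t(I+XS_t)^{-1}X\mathcal C^\top R_t^{-1}.
\end{aligned}\tag{5}
$$
We call any sequence $P_t\succeq0$ that obeys this recursion a *solution*. Let $f_{s,t}=f_{t-1}\circ\dots\circ f_s$ and $\ell_k(X)=\log\det(I+XS_k)$. Along a solution, define
$$
\begin{aligned}
F_k&=A_k(I+P_kS_k)^{-1},& \Phi_{s,t}&=F_{t-1}\cdots F_s,\\
N_k&=S_k(I+P_kS_k)^{-1},& O_{s,t}&=\sum_{k=s}^{t-1}\Phi_{s,k}^\top N_k\Phi_{s,k}.
\end{aligned}\tag{6}
$$
Note that $0\preceq N_k\preceq\beta I$. The following identities are standard.

**Lemma 1.** *Let $P$ be a solution and let $X=P_s+\Delta\succeq0$. Then $\det(I+\Delta O_{s,t})>0$ and*
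$$
f_{s,t}(X)-P_t=\Phi_{s,t}(I+\Delta O_{s,t})^{-1}\Delta\,\Phi_{s,t}^\top, \tag{7a}
$$
$$
\log\det(I+\Delta O_{s,t})=\sum_{k=s}^{t-1}\big[\ell_k(f_{s,k}(X))-\ell_k(P_k)\big]. \tag{7b}
$$

*Proof.* See Appendix A. ∎

For $\Delta\succeq0$ we have $(I+\Delta O)^{-1}\Delta=\Delta^{1/2}(I+\Delta^{1/2}O\Delta^{1/2})^{-1}\Delta^{1/2}$. Hence $f_{s,t}$ is monotone and, for $a\ge1$,
$$
\begin{aligned}
f_{s,t}(P_s+\Delta)-P_t&\preceq\Phi_{s,t}\Delta\Phi_{s,t}^\top,\\
f_{s,t}(P_s+a\Delta)-P_t&\preceq a\,[f_{s,t}(P_s+\Delta)-P_t].
\end{aligned}\tag{8}
$$

Since $P_{k+1}=F_k(P_k+P_kS_kP_k)F_k^\top+Q_k$, the number
$$
\kappa_{s,t}=\min\{\kappa\ge0:\ \Phi_{s,t}P_s\Phi_{s,t}^\top\preceq\kappa P_t\} \tag{9}
$$
is at most one, and $\kappa_{s,t}\le\kappa_{s,u}\kappa_{u,t}$. It is the squared norm of $\Phi_{s,t}$ as a map from the range of $P_s$ to the range of $P_t$, with the norms $|\cdot|_{P_s^\dagger}$ and $|\cdot|_{P_t^\dagger}$. If $(p,P)$ is stationary and ergodic, Kingman's subadditive ergodic theorem [13] gives an almost surely (a.s.) constant limit
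$$
\chi(P)=-\lim_{\tau\to\infty}\frac{\log\kappa_{t-\tau,t}}{2\tau}=\sup_{m\ge1}\frac{-\mathbb E\log\kappa_{0,m}}{2m}\in[0,\infty]. \tag{10}
$$

### C. Detectability and the steady state

Let $\bar P_t$ be the increasing limit, as $s\to-\infty$, of the recursion $X_{k+1}=f_k(X_k)+I$ with $X_s=0$. We call the system *detectable* along $p$ if every $\bar P_t$ is finite, and *uniformly detectable* if $\bar P_t\preceq MI$ for a constant $M$. In both cases $\bar P_{t+1}=f_t(\bar P_t)+I$.

For any matrix $L_k$,
$$
f_k(X)\preceq(A_k-L_kS_k^{1/2})X(A_k-L_kS_k^{1/2})^\top+Q_k+L_kL_k^\top .
$$
Uniform detectability therefore holds whenever a bounded observer gain gives uniformly exponentially stable error dynamics. For ergodic $p$, a.s. detectability holds if some finite window is observable with positive probability, as assumed in [6].

For a detectable system, $U_{s,t}=f_{s,t}(\bar P_s)$ decreases as $s\to-\infty$. Its limit $P_t^+$ is a solution, which we call the *steady-state covariance*. Since $\bar P_s-P_s^+\succeq I$, (8) gives
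$$
f_{s,t}(aI)\preceq P_t^++a\,(U_{s,t}-P_t^+),\qquad a\ge1. \tag{11}
$$
Thus $P^+$ dominates every bounded solution on $\mathbb Z$. In the time-invariant case it is the strong solution of [8]. For ergodic $p$, we verify below that it is the a.s. limit of $f_{s,t}(X)$, as $s\to-\infty$, for every fixed $X\succ0$.

If instead the state is known at time $t_0$, as in [1], the covariance is $f_{t_0,t}(0)$. Its increasing limit as $t_0\to-\infty$ is denoted by $P_t^-$. Without stabilizability, $P^-$ and $P^+$ may differ, so we treat both.

## III. Exponential Convergence of the Truncated Covariance Matrix

Consider the following approximation, which depends only on $p_{t-\tau},\dots,p_{t-1}$, and its error:
$$
\hat P_t^{(\tau)}=f_{t-\tau,t}(e^{-\gamma\tau}I),\qquad E_t^{(\tau)}=\|P_t^+-\hat P_t^{(\tau)}\|. \tag{12}
$$

**Theorem 1 (steady state).**

*(i) Let $p$ be stationary and ergodic, and let the system be a.s. detectable. Then $\chi=\chi(P^+)>0$. For every $\gamma\in(0,2\chi)$ and every $t$, almost surely,*
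$$
\limsup_{\tau\to\infty}\frac1\tau\log E_t^{(\tau)}\le-\min\{\gamma,\,2\chi-\gamma\}. \tag{13}
$$

*(ii) Let $p$ be i.i.d., let $\bar P_t\preceq MI$ a.s., and let $A_t^{-1}$ exist and be bounded. For every $0<\gamma<\mathbb E\lambda_+(P_0^+)/(30M^3)$, there are $C$ and $\xi<1$ such that*
$$
\sup_t\mathbb E\,E_t^{(\tau)}\le C\xi^\tau .
$$

*(iii) Let $\mathbb P$ be compact, let $A,Q,S$ be continuous on it, and let $\mathfrak B\subseteq\mathbb P^{\mathbb Z}$ be closed and shift-invariant. Suppose that on $\mathfrak B$ we have $\bar P_t\preceq MI$, the rank of $P_t^+$ is a constant $r$, and $\lambda_+(P_t^+)\ge\alpha>0$. Put $\gamma_0=\alpha/(30M^3)$. Then, for $0<\gamma<\gamma_0$,*
$$
\limsup_{\tau\to\infty}\frac1\tau\log\sup_{p\in\mathfrak B,\ t}E_t^{(\tau)}\le-\min\{\gamma,\,\gamma_0-\gamma\}.
$$

Parts (i) and (ii) place no lower bound of any kind on the process noise. In (iii), the family $\mathfrak B$ may consist of all trajectories, or of all those that obey a rate bound. Under (4), the rank condition holds with $r=n$ and $\alpha=\alpha_2$. Example 1 satisfies it with $Q_t=0$, and Example 2 shows that it cannot be deleted.

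For a known initial state, the recursion can be restarted from zero, and detectability is not needed.

**Theorem 2 (known initial state).** *Let $P_t=f_{t_0,t}(0)$, where $P=P^-$ if $t_0=-\infty$, and let $t-\tau\ge t_0$.*

*(i) Suppose that $P_k\preceq MI$ and $\operatorname{rank}P_k\le r$ for all $k$. If $[t-\tau,t]$ contains $\nu$ non-overlapping intervals $[u,v]$ with $\lambda_r(f_{u,v}(0))\ge\delta>0$, then, for all $0\preceq X\preceq P_{t-\tau}$,*
$$
0\preceq P_t-f_{t-\tau,t}(X)\preceq(1-\delta/M)^\nu P_t. \tag{14}
$$

*(ii) Let $t_0$ be finite and $\sup_t\|P_t\|<\infty$. Let $(A_t,Q_t,S_t)_{t\ge t_0}$ be uniformly recurrent, meaning that every initial segment reappears, to any given accuracy, with bounded gaps. Then $\sup_t\|P_t-f_{t-\tau,t}(0)\|\le C\xi^\tau$ for some $\xi<1$.*

*(iii) Let $p$ be stationary and ergodic, and let $P^-$ be a.s. finite. Then, almost surely,*
$$
\lim_{\tau\to\infty}\frac1\tau\log\|P_t^--f_{t-\tau,t}(0)\|=-2\chi(P^-)<0 .
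$$
*If moreover $p$ is i.i.d. and $P_t^-\preceq MI$ a.s., then $\mathbb E\|P_t^--f_{t-\tau,t}(0)\|\le C\xi^\tau$ for some $\xi<1$.*

Boundedness in (ii) and finiteness in (iii) are necessary, because $f_{t-\tau,t}(0)$ is bounded for fixed $\tau$. The exponent in (iii) is optimal among approximations that do not depend on $t_0$: no matrix approximates both $f_{t-\tau,t}(0)$ and $P_t^-$ to better than half their distance.

Under (4), take $r=n$, $\delta=\alpha_2$ and $M=\sup\|Q_t\|+\sup\|A_t\|^2/\beta_1$. Then (14) gives the uniform bound $M(1-\alpha_2/M)^\tau$. This recovers the conclusion of [1, Thm. 1], whose restart matrix is chosen below the true covariance, with other constants and without invertibility of $A_t$.

We now prove both theorems. The first step separates the overshoot of the restarted recursion from its undershoot.

**Lemma 2.** *Let $P$ be a solution, and abbreviate $f=f_{s,t}$, $\Phi=\Phi_{s,t}$, $\kappa=\kappa_{s,t}$. Then $B=P_s^{1/2}O_{s,t}P_s^{1/2}\prec I$ and $\Phi P_s\Phi^\top\preceq P_t-f(0)$. Moreover,*
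$$
P_t-f(\theta P_s)\preceq(1-\theta)\,[P_t-f(0)],\qquad0\le\theta\le1, \tag{15a}
$$
$$
P_t-f(\theta P_s)\preceq\tfrac{1-\theta}{\theta}\,\kappa P_t,\qquad0<\theta\le1, \tag{15b}
$$
$$
-\epsilon^{-1}\|P_s\|\,\kappa P_t\preceq f(\epsilon I)-P_t\preceq\epsilon\,\Phi\Phi^\top,\qquad\epsilon>0. \tag{15c}
$$

*Proof.* Apply Lemma 1 with $\Delta=-(1-\theta)P_s$. It gives $\det(I-(1-\theta)B)>0$ for all $\theta\in[0,1]$, so $B\prec I$. It also gives
$$
P_t-f(\theta P_s)=(1-\theta)\,\Phi P_s^{1/2}\big(I-(1-\theta)B\big)^{-1}P_s^{1/2}\Phi^\top .
$$
The inverse in the middle is at least $I$, which for $\theta=0$ proves $\Phi P_s\Phi^\top\preceq P_t-f(0)$. It is at most $(I-B)^{-1}$ and at most $\theta^{-1}I$, which proves (15a) and (15b).

The upper bound in (15c) follows from $\epsilon I\preceq P_s+\epsilon I$ and (8). The lower bound follows from (15b) with $\theta=\min\{1,\epsilon/\|P_s\|\}$, since then $\epsilon I\succeq\theta P_s$. ∎

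By (15c), the closed loop need not be stable. It suffices that $\kappa$ decays exponentially and that $\Phi$ grows subexponentially. The next lemma shows how detectability enters.

**Lemma 3.** *Let the system be detectable, let $P\preceq\bar P$ be a solution, and let $Z_k\succeq0$ satisfy $Z_{k+1}\preceq F_kZ_kF_k^\top$. Put*
$$
z_k=\operatorname{tr}(\bar P_k^{-1}Z_k)^{1/2},\qquad d_k=\operatorname{tr}(N_kZ_k),\qquad\rho_k=(1-1/\|\bar P_k\|)^{1/2}.
$$
*Then*
$$
z_{k+1}\le\rho_{k+1}\big(z_k+\sqrt{d_k}\big). \tag{16a}
$$
*If $\bar P_k\preceq MI$ for all $k$, then*
$$
\sum_{k=s}^{t-1}\operatorname{tr}Z_k\le2M^2z_s^2+8M^3\sum_{k=s}^{t-1}d_k. \tag{16b}
$$

*Proof.* We have $A_k(\bar P_k^{-1}+S_k)^{-1}A_k^\top\preceq\bar P_{k+1}-I\preceq\rho_{k+1}^2\bar P_{k+1}$. Hence, for every $y$,
$$
|A_ky|^2_{\bar P_{k+1}^{-1}}\le\rho_{k+1}^2\big(|y|^2_{\bar P_k^{-1}}+|y|^2_{S_k}\big).
$$
Given $x$, take $y=(I+P_kS_k)^{-1}x$, so that $F_kx=A_ky$ and $y=x-P_kS_ky$. The triangle inequality and $P_k\bar P_k^{-1}P_k\preceq P_k$ give
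$$
\big(|y|^2_{\bar P_k^{-1}}+|y|^2_{S_k}\big)^{1/2}\le|x|_{\bar P_k^{-1}}+\big(y^\top(S_kP_kS_k+S_k)y\big)^{1/2}=|x|_{\bar P_k^{-1}}+|x|_{N_k}.
$$
Applying this to the columns of $Z_k^{1/2}$ and using Minkowski's inequality proves (16a).

In the uniform case, put $\rho=(1-1/M)^{1/2}$. Then $z_k\le\rho^{k-s}z_s+\sum_{j=s}^{k-1}\rho^{k-j}\sqrt{d_j}$. Since $\sum_{j\ge0}\rho^{2j}=M$ and $\sum_{j\ge1}\rho^j\le2M$, Young's convolution inequality yields $\sum z_k^2\le2Mz_s^2+8M^2\sum d_k$. Finally, $\operatorname{tr}Z_k\le Mz_k^2$. ∎

**Lemma 4.** *Let $P$ be a solution with $P_k\preceq\bar P_k\preceq MI$, and put $\Lambda_{s,t}=\sum_{k=s}^{t-1}\lambda_+(P_k)$. Then*
$$
\kappa_{s,t}\le\exp\Big(1-\frac{\Lambda_{s,t}}{30M^3}\Big). \tag{17}
$$

*Proof.* Take $x_s$ in the range of $P_s$ with $|x_s|_{P_s^\dagger}=1$. Let $x_k=\Phi_{s,k}x_s$ and $Z_k=x_kx_k^\top$. Then $z_s\le1$, and $\sum d_k\le1$ because $B\prec I$. So (16b) gives $\sum_{k=s}^{t-1}|x_k|^2\le10M^3$.

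The norms $|x_k|_{P_k^\dagger}$ are nonincreasing, so $|x_k|^2\ge\lambda_+(P_k)|x_t|^2_{P_t^\dagger}$. Maximizing over $x_s$ gives
$$
\kappa_{s,t}\Lambda_{s,t}\le10M^3.
$$
Starting from $s$, cut off consecutive shortest intervals on which $\Lambda\ge10eM^3$. Each has $\kappa\le1/e$ and $\Lambda\le10eM^3+M\le30M^3$. There are at least $\Lambda_{s,t}/(30M^3)-1$ of them, and submultiplicativity proves (17). ∎

The growth of $\Phi$ is controlled by the maximality of $P^+$.

**Lemma 5.** *Let the system be detectable and let $P=P^+$. Then*
$$
\|\Phi_{s,t}\|^2\le\|\bar P_t\|e^{D_{s,t}},\qquad D_{s,t}=\sum_{k=s}^{t-1}\big[\ell_k(U_{s,k})-\ell_k(P_k^+)\big]. \tag{18}
$$

*Proof.* Take $\Delta=\bar P_s-P_s^+\succeq I$. By (7b), the matrix $I+\Delta^{1/2}O_{s,t}\Delta^{1/2}\succeq I$ has determinant $e^{D_{s,t}}$, so its norm is at most $e^{D_{s,t}}$. Then (7a) gives $\bar P_t\succeq U_{s,t}-P_t^+\succeq e^{-D_{s,t}}\Phi_{s,t}\Phi_{s,t}^\top$. ∎

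Combining (15c) and (18), with $s=t-\tau$, we obtain for every detectable trajectory
$$
E_t^{(\tau)}\le\|\bar P_t\|\max\big\{e^{-\gamma\tau+D_{s,t}},\ e^{\gamma\tau}\kappa_{s,t}\|P_s^+\|\big\}. \tag{19}
$$
The bound in the mean also requires a large deviation estimate.

**Lemma 6.** *Under the assumptions of Theorem 1(ii), let $h=\mathbb E\ell_0(P_0^+)$. For every $\eta>0$ there are $C,c>0$ such that*
$$
\Pr\Big\{\sum_{k=0}^{\tau-1}\ell_k(P_k^+)<(h-\eta)\tau\Big\}\le Ce^{-c\tau}.
$$

*Proof.* See Appendix B. ∎

In the next three proofs, $P=P^+$.

**Proof of Theorem 1(i).** Both $P_t$ and $\bar P_t$ are fixed measurable functions of the past of $p$, so $(p,P,\bar P)$ is stationary and ergodic. We estimate the three quantities in (19), taking $t=0$.

*Step 1: $\chi>0$.* Apply Lemma 3 to $Z_k=\Phi_{0,k}P_0\Phi_{0,k}^\top\preceq P_k$. Here $z_k\le\sqrt n$, and $\sum_{k\ge0}d_k\le n$ because $B\prec I$. For fixed $j$, (16a) gives
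$$
z_k\le\sqrt n\,\rho_{k-j+1}\cdots\rho_k+\sum_{i=k-j}^{k-1}\sqrt{d_i}.
$$
Hence $\limsup_k\mathbb Ez_k\le\sqrt n\,\mathbb E[\rho_1\cdots\rho_j]$. Since $\rho_k<1$, the ergodic theorem gives $\rho_1\cdots\rho_j\to0$ a.s. Therefore $\mathbb Ez_k\to0$. By (1),
$$
\kappa_{0,k}\le z_k^2\,\|\bar P_k\|/\lambda_+(P_k).
$$
The factor multiplying $z_k^2$ is finite and stationary, so $\kappa_{0,k}\to0$ in probability. Thus $\mathbb E\log\kappa_{0,m}<0$ for some $m$, and $\chi>0$ by (10).

*Step 2: $D_{-\tau,0}=o(\tau)$ a.s.* We first show that $\ell_0(\bar P_0)$ is integrable. Put $Y_k=(\bar P_k^{-1}+S_k)^{-1}\succeq(1+\beta)^{-1}I$. Boundedness of $A_k$ and $Q_k$ gives
$$
\det\bar P_{k+1}\le C\det(I+A_kY_kA_k^\top)\le C'\det Y_k=C'e^{-\ell_k(\bar P_k)}\det\bar P_k .
$$
As $\det\bar P_\tau\ge1$, we get $\sum_{k=0}^{\tau-1}\ell_k(\bar P_k)\le\tau\log C'+\log\det\bar P_0$. The terms are nonnegative, so the ergodic theorem implies $\mathbb E\ell_0(\bar P_0)<\infty$.

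Let $q_k^{(j)}=\ell_k(U_{k-j,k})-\ell_k(P_k)$. These variables are integrable and decrease to zero as $j\to\infty$. For $\tau\ge j$,
$$
D_{-\tau,0}\le\sum_{k=-\tau}^{-\tau+j-1}q_k^{(0)}+\sum_{k=-\tau}^{-1}q_k^{(j)} .
$$
By the ergodic theorem, $\limsup_\tau D_{-\tau,0}/\tau\le\mathbb Eq_0^{(j)}$ a.s. The right-hand side tends to zero as $j\to\infty$.

*Step 3: $\log(1+\|P_{-\tau}\|)=o(\tau)$ a.s.* Let $b_k=\log(1+\|P_k\|)$. Its increments are bounded above, because $\|P_{k+1}\|\le\|Q_k\|+\|A_k\|^2\|P_k\|$. By the ergodic theorem, $(b_0-b_{-\tau})/\tau$ converges a.s. in $[-\infty,\infty)$. By stationarity it tends to zero in probability, so the limit is zero.

Substituting the three steps into (19) proves (13). ∎

Steps 1 and 3 also show that the lower bound in (15c) tends to zero for fixed $\epsilon$. Together with (11), this gives $f_{s,t}(X)\to P_t^+$ a.s. for every fixed $X\succ0$, as stated in Sec. II-C.

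**Proof of Theorem 1(ii).** By stationarity, we may work on the window $[0,\tau]$. Since $A_k$ is invertible, $\operatorname{rank}P_k$ is nondecreasing in $k$. By stationarity and ergodicity it is a.s. a constant $r$. Put $\delta=\mathbb E\lambda_+(P_0)>0$. If $r=0$, then $\kappa=0$, and the statements about $\lambda_r$ below are not needed.

Divide time into blocks of length $m$, and set
$$
X_k=f_{jm,k}(MI),\qquad\Delta_k=X_k-P_k,\qquad jm\le k<(j+1)m .
$$
Then $X_k\succeq U_{0,k}\succeq P_k$, and $\Delta_k\preceq M^2I$ by (11).

The block sums of $\ell_k(X_k)$ are bounded and i.i.d. By (11) and bounded convergence, their mean is $m(h+o(1))$ as $m\to\infty$. The block sums of $\lambda_r(X_k)$ are also bounded and i.i.d., with mean at least $m\delta$.

Fix $\eta>0$, and choose $m\ge1/\eta$ so that the first mean is at most $m(h+\eta)$. By Hoeffding's inequality and Lemma 6, outside an event of probability $Ce^{-c\tau}$,
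$$
D_{0,\tau}\le\sum_{k=0}^{\tau-1}\big[\ell_k(X_k)-\ell_k(P_k)\big]\le3\eta\tau,\qquad\sum_{k=0}^{\tau-1}\lambda_r(X_k)\ge(\delta-\eta)\tau. \tag{20}
$$

By (8), Lemma 3 applies to $Z_k=\Delta_k$ within each block, with $z_{jm}^2\le nM$. Moreover,
$$
\ell_k(X_k)-\ell_k(P_k)=\log\det(I+\Delta_kN_k)\ge\log(1+d_k)\ge\frac{d_k}{1+n\beta M^2}.
$$
Summing (16b) over the blocks and using (20) gives $\sum_{k=0}^{\tau-1}\operatorname{tr}\Delta_k\le c_1(\eta\tau+1)$, where $c_1$ depends only on $n,\beta,M$. Since $\lambda_r(P_k)\ge\lambda_r(X_k)-\operatorname{tr}\Delta_k$,
$$
\Lambda_{0,\tau}\ge\big(\delta-(1+c_1)\eta\big)\tau-c_1 .
$$

Choose $\eta$ so small that $3\eta<\gamma<(\delta-(1+c_1)\eta)/(30M^3)$. By (17), both terms in (19) are then exponentially small on the event (20). On its complement the error is at most $M$, because both matrices lie between $0$ and $\bar P_\tau$. Taking expectations completes the proof. ∎

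**Proof of Theorem 1(iii).** Lemma 4 gives $\kappa_{t-\tau,t}\le e^{1-\gamma_0\tau}$ on $\mathfrak B$. We claim that
$$
\mu_k=\sup_{p\in\mathfrak B}\|U_{-k,0}-P_0^+\|\to0 .
$$
Suppose not. By compactness and a diagonal argument, there are $k_j\to\infty$ and $p^j\to p$ in $\mathfrak B$ such that, for every $t$,
$$
P_t^+(p^j)\to Y_t,\qquad U_{-k_j,t}(p^j)\to X_t,\qquad\text{with }X_0\ne Y_0 .
$$
By continuity, $X$ and $Y$ are bounded solutions along $p$. Hence $Y_t\preceq X_t\preceq P_t^+(p)$ by (11). For $r=0$ this is already a contradiction.

For $r\ge1$ we have $\lambda_r(Y_s)\ge\alpha$, so (1) gives $Y_s\succeq(\alpha/M)P_s^+(p)$. By (15b),
$$
P_0^+(p)-Y_0\preceq(M/\alpha)\,\kappa_{s,0}P_0^+(p)\to0\qquad(s\to-\infty).
$$
This forces $X_0=Y_0$, and the claim follows.

Using $\log\det(I+\Delta N)\le\operatorname{tr}(\Delta N)$ and shift-invariance, we get $D_{t-\tau,t}\le n\beta\sum_{k<\tau}\mu_k=o(\tau)$, uniformly on $\mathfrak B$. Now apply (19). ∎

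**Proof of Theorem 2.** The concavity argument in (i) is that of relaxed dynamic programming [14]. For concavity applied to random Riccati maps, see also [15].

*(i)* Suppose that $X_u\succeq(1-\eta)P_u$ with $\eta\in[0,1]$. By (15a),
$$
P_v-f_{u,v}(X_u)\preceq\eta\,[P_v-f_{u,v}(0)].
$$
Thus the relative error $\eta$ never increases. On each of the $\nu$ given intervals, (1) yields $f_{u,v}(0)\succeq(\delta/M)P_v$, so $\eta$ is multiplied by at most $1-\delta/M$. Starting from $\eta=1$ proves (14).

*(ii)* The case $P\equiv0$ is trivial. Otherwise, let $P_{t_1}=f_{t_0,t_1}(0)$ have the largest rank $r$ along the trajectory, and put $\delta=\lambda_r(P_{t_1})/2$. By continuity of $f$ in the coefficients, every sufficiently accurate repetition $[u,v]$ of $[t_0,t_1]$ has $\lambda_r(f_{u,v}(0))\ge\delta$. These repetitions have bounded gaps, so (i) applies with $\nu\ge c\tau-C$.

*(iii)* Take $t=0$ and $P=P^-$. Since $0\preceq P_0-f_{-m,0}(0)\preceq P_0$ and this difference tends to zero, (1) shows that it is eventually at most $P_0/2$. Hence, for some fixed $m$, the event
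$$
f_{u-m,u}(0)\succeq P_u/2 \tag{21}
$$
has positive probability. On this event Lemma 2 gives $\kappa_{u-m,u}\le1/2$, so $\chi(P^-)>0$.

Let $u=u(\tau)$ be the first time $u\ge-\tau+m$ at which (21) holds. By the ergodic theorem, $u/\tau\to-1$ a.s. Also $f_{-\tau,u}(0)\succeq P_u/2$. For large $\tau$, Lemma 2 and (1) give
$$
\kappa_{-\tau,0}\,\lambda_+(P_0)\le\|P_0-f_{-\tau,0}(0)\|\le\kappa_{u,0}\|P_0\| .
$$
By (10), both sides have exponent $-2\chi(P^-)$.

In the bounded i.i.d. case, let $r$ be the largest rank that $P_0$ takes with positive probability. We may assume $r\ge1$. There are $m$ and $\delta>0$ with $\pi=\Pr\{\lambda_r(f_{-m,0}(0))\ge\delta\}>0$. Disjoint windows are independent, so (14) bounds the mean error by $M(1-\pi\delta/M)^{\lfloor\tau/m\rfloor}$. ∎

## IV. Approximation of the Kalman Gain

By (5) and identity (23) of Appendix A,
$$
K_t(X)-K_t(P_t)=F_t(X-P_t)\,\mathcal C^\top(\mathcal CX\mathcal C^\top+R_t)^{-1}.
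$$
Since $F_t=A_t(I-P_tN_t)$, it follows that
$$
\|K_t(X)-K_t(P_t)\|\le\|A_t\|\,(1+\beta\|P_t\|)\sqrt{\beta\|R_t^{-1}\|}\;\|X-P_t\|. \tag{22}
$$
The factor in front of $\|X-P_t\|$ does not depend on $X$, which gives the following.

**Corollary 1.** *Under the respective assumptions of Theorems 1 and 2, the gain computed from the truncated covariance depends only on $p_{t-\tau},\dots,p_t$, and its error obeys the same almost sure upper bounds on the exponent. If $R_t^{-1}$ is bounded, the mean and uniform bounds carry over as well.*

### A. Limits of finite-memory approximation

**Example 1 (the exponent is optimal, and a fixed restart is slow).** Let $\mathbb P=[-1,1]$ and
$$
A_t=\begin{bmatrix}1&p_t\\0&2\end{bmatrix},\qquad Q_t=0,\qquad S_t=I .
$$
This system is uniformly detectable and is not stabilizable. Put
$$
\sigma_t=\sum_{j\ge1}2^{-j}p_{t-j},\quad b_t=\begin{bmatrix}\sigma_t\\1\end{bmatrix},\quad c_t=\begin{bmatrix}1\\-\sigma_t\end{bmatrix},\quad\frac1{\pi_t}=\sum_{j\ge1}4^{-j}|b_{t-j}|^2\in\big[\tfrac13,\tfrac23\big].
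$$
Then $A_tb_t=2b_{t+1}$ and $c_{t+1}^\top A_t=c_t^\top$. Substitution shows that $\pi_tb_tb_t^\top$ is a bounded solution, so it lies below $P_t^+$.

For $X\succ0$ and any trajectory $x_{k+1}=A_kx_k$,
$$
x_t^\top f_{s,t}(X)^{-1}x_t=x_s^\top X^{-1}x_s+\sum_{k=s}^{t-1}|x_k|^2 .
$$
As $s\to-\infty$, the sum tends to $1/\pi_t$ for $x_t=b_t$, and it diverges if $c_t^\top x_t\ne0$. Taking $X=\bar P_s$ shows that $P_t^+=\pi_tb_tb_t^\top$.

The closed loop satisfies $F_kb_k=\frac{\pi_{k+1}}{2\pi_k}b_{k+1}$ and $c_{k+1}^\top F_k=c_k^\top$. Hence $\kappa_{t-\tau,t}=4^{-\tau}\pi_t/\pi_{t-\tau}$, so $\chi=\log2$, and this triangular structure keeps $\Phi_{s,t}$ uniformly bounded. With $\gamma=\log2$, (15c) gives
$$
\sup_{p,\,t}E_t^{(\tau)}\le C\,2^{-\tau}.
$$

No function of $p_{t-\tau},\dots,p_t$ achieves a better order. Changing $p_{t-\tau-1}$ from $1$ to $-1$ changes $\sigma_t=(P_t^+)_{12}/(P_t^+)_{22}$ by $2^{-\tau}$, and hence changes $P_t^+$ by at least $\frac34 2^{-\tau}$. If the $p_t$ are independent fair signs, every such function therefore errs by at least $\frac38 2^{-\tau}$ with probability at least $1/2$. So the exponent $\chi$, attained in (13) at $\gamma=\chi$, cannot be improved in general.

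For a fixed restart matrix $X\succ0$, apply the displayed identity to $x_k=(1,0)^\top$. The Cauchy–Schwarz inequality gives
$$
c_t^\top f_{t-\tau,t}(X)c_t\ge\frac1{\tau+(X^{-1})_{11}},\qquad\text{whereas}\qquad c_t^\top P_t^+c_t=0 .
$$
The error is thus at least of order $1/\tau$. Restarting from zero gives zero, which does not approach $P_t^+$ at all.

**Example 2 (no uniform bound holds in general).** Let $n=1$ and $S_t=1$. Draw $(A_t,Q_t)$ independently and uniformly from $\{(2,0),(0,0),(0,1)\}$. The system is uniformly detectable, and $P^-=P^+$ a.s., because all solutions coincide after a step with $A_t=0$.

After a run of the mode $(2,0)$, the covariance is $0$ if the run was preceded by $(0,0)$. It is at least $1$ if the run was preceded by $(0,1)$. Almost surely, both patterns occur with arbitrarily long runs. So for every $\tau$ and every function of $p_{t-\tau},\dots,p_t$, the supremum over $t$ of the error is at least $1/2$. In particular, the almost sure statements of Theorems 1 and 2 cannot be made uniform in $t$.

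### B. Monotonicity of the gain error

Let $\mathcal R_t^{(\tau)}$ be the gain error of the truncation in [1]. Conjecture 1 of [1] asserts that $\mathcal R_t^{(\tau)}\to0$ and that $\|\mathcal R_t^{(\tau)}\|>\|\mathcal R_t^{(\tau+1)}\|$. Under (4), the convergence follows from (14) and (22). The inequality is false.

**Example 3.** Fix $\tau\ge1$ and a large $L$. Let $n=2$, let $\mathcal A=\mathcal G=\mathcal H=I$, and let the noises be uncorrelated with unit covariance. Start from $P_{t_0}=0$ at $t_0=t-\tau-3$. For $k\ne t$, take $\mathcal C(p_k)=S_k^{1/2}$, where
$$
S_{t-\tau-2}=\operatorname{diag}(1,2),\qquad S_{t-\tau-1}=\operatorname{diag}(\tfrac{13}{12},1),\qquad S_k=I\ \text{ otherwise}.
$$
At time $t$, take $\mathcal C(p_t)=\operatorname{diag}(L,L^{-2})T^\top$, where $T$ is the rotation by $\pi/4$. With the entries of $\mathcal C$ as scheduling variables, this is an affine model satisfying (4). The choice $\hat P_0=L^{-3}I$ is admissible in [1] and gives the restart matrix $(1+L^{-3})I$.

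The true covariances at times $t-\tau-2$, $t-\tau-1$ and $t-\tau$ are $I$, $\operatorname{diag}(\frac32,\frac43)$ and $\frac{11}7I$. Hence $P_t$ and its $\tau$-step truncation are both multiples of $I$. For $x\in[1,3]$,
$$
K_t(xI)=T\operatorname{diag}(L^{-1},0)+O(L^{-2}),
$$
so $\|\mathcal R_t^{(\tau)}\|=O(L^{-2})$.

The $(\tau+1)$-step truncation applies $S_{t-\tau-1}$ to a multiple of $I$. Since $x\mapsto1+x/(1+x)$ is injective, it ends at $X=\operatorname{diag}(x_1,x_2)$, where $x_1-x_2$ has a nonzero limit as $L\to\infty$. Direct computation gives
$$
\big|(T^\top K_t(X))_{21}\big|=\frac{|x_1-x_2|}{x_1+x_2}L^{-1}+O(L^{-3}).
$$
Therefore $\|\mathcal R_t^{(\tau+1)}\|\ge c_\tau L^{-1}$ with $c_\tau>0$. At any prescribed $\tau$, one more sample of memory can increase the gain error by an arbitrarily large factor.

## V. Conclusion

For bounded coefficients, nonsingular measurement noise and stationary ergodic scheduling, detectability alone gives the steady-state Kalman gain an almost surely exponentially fading memory. The rate is attained by restarting the Riccati recursion from an exponentially small matrix. Mean and uniform bounds hold under the additional assumptions of Theorem 1(ii) and (iii). For a known initial state and ergodic scheduling, finiteness of the limiting covariance suffices.

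The admissible range of $\gamma$ depends on the system. The results concern the covariance and the gain, and do not assert exponential stability of the filter, which fails in Example 1.

## Appendix A: Proof of Lemma 1

Let $X_k=f_{s,k}(X)$ and $\Delta_k=X_k-P_k$. Then $I+X_kS_k=(I+\Delta_kN_k)(I+P_kS_k)$, and
$$
(I+X_kS_k)^{-1}X_k-(I+P_kS_k)^{-1}P_k=(I+P_kS_k)^{-1}\Delta_k(I+S_kX_k)^{-1}. \tag{23}
$$
Transposing (23) and using the factorization gives
$$
\Delta_{k+1}=F_k(I+\Delta_kN_k)^{-1}\Delta_kF_k^\top,\qquad\det(I+\Delta_kN_k)=e^{\ell_k(X_k)-\ell_k(P_k)}.
$$
Suppose that the lemma holds at time $k$. Put $Y=(I+\Delta O_{s,k})^{-1}\Delta$ and
$$
T=I+Y\Phi_{s,k}^\top N_k\Phi_{s,k}=(I+\Delta O_{s,k})^{-1}(I+\Delta O_{s,k+1}).
$$
Since $\Delta_k=\Phi_{s,k}Y\Phi_{s,k}^\top$, we have $\det T=\det(I+\Delta_kN_k)$ and $(I+\Delta_kN_k)\Phi_{s,k}=\Phi_{s,k}T$. The first equality gives (7b) at time $k+1$. The second gives $\Delta_{k+1}=\Phi_{s,k+1}T^{-1}Y\Phi_{s,k+1}^\top$, which is (7a). ∎

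## Appendix B: Proof of Lemma 6

We use the symplectic form of the recursion, as in [6], and the invariant subspace argument of Furstenberg and Kifer [16]. Related regularity estimates for stationary measures appear in [17]. We quote one fact from [16]: for i.i.d. invertible block triangular matrices that are bounded together with their inverses, the top Lyapunov exponent is the largest of the top exponents of the diagonal blocks.

*Reduction to a matrix product.* With $P=P^+$, define
$$
H_k=\begin{bmatrix}I&Q_k\\0&I\end{bmatrix}\begin{bmatrix}A_k&0\\0&A_k^{-\top}\end{bmatrix}\begin{bmatrix}I&0\\S_k&I\end{bmatrix},
$$
so that
$$
H_k\begin{bmatrix}P_k\\I\end{bmatrix}=\begin{bmatrix}P_{k+1}\\I\end{bmatrix}A_k^{-\top}(I+S_kP_k).
$$
Let $\omega_k$ be the exterior product of the columns of $[P_k\ \ I]^\top$, and let $g_k=(\det A_k)\wedge^nH_k$. Then
$$
g_k\omega_k=e^{\ell_k(P_k)}\omega_{k+1},\qquad1\le|\omega_k|\le C.
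$$
The $g_k$ are i.i.d. and bounded together with their inverses, and $\omega_k$ is independent of $(g_j)_{j\ge k}$. Writing $g_{s,t}=g_{t-1}\cdots g_s$, we have
$$
\sum_{k=0}^{\tau-1}\ell_k(P_k)=\log|g_{0,\tau}\omega_0|+O(1). \tag{24}
$$

*Invariant subspaces.* Consider an ergodic stationary chain of directions driven by the $g_k$, with growth rate $\lambda$. Take the smallest subspace that a.s. contains its initial direction. By independence and Fubini's theorem, this subspace is invariant under almost every $g_0$, and it has a basis of vectors that a.s. grow at rate $\lambda$. Its top exponent is therefore $\lambda$.

Let $V$ be this subspace for $\omega_0$, with top exponent $h$. Let $W\subset V$ have maximal dimension among the invariant subspaces with top exponent below $h$, allowing $W=\{0\}$. Then $\omega_0\notin W$ a.s. In the orthogonal decomposition $V=W\oplus W^\perp$, write
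$$
g_k=\begin{bmatrix}g_k'&b_k\\0&g_k''\end{bmatrix},\qquad\omega_k=\begin{bmatrix}\omega_k'\\\omega_k''\end{bmatrix}.
$$
We claim that
$$
\liminf_{m\to\infty}\frac1m\inf_{|y|=1}\mathbb E\log|g''_{0,m}y|\ge h. \tag{25}
$$
Otherwise, time averages of the laws of the directions of $g''_{0,k}y$, along a sequence violating (25), accumulate at a stationary law with growth rate below $h$. Some ergodic stationary law then also has growth rate below $h$. By the preceding observation, $V/W$ has a nonzero invariant subspace with top exponent below $h$. By the quoted fact, its preimage in $V$ contradicts the maximality of $W$.

*Moment bounds.* It suffices to treat $\eta$ so small that the top exponent on $W$ is below $h-3\eta$. Choose $m$ with
$$
\mathbb E\log\|g'_{0,m}\|<(h-3\eta)m,\qquad\inf_{|y|=1}\mathbb E\log|g''_{0,m}y|>(h-\eta)m ,
$$
where the first condition is void if $W=\{0\}$. The logarithms are bounded. A second-order expansion of the exponential, followed by iteration over independent blocks, gives $\sigma\in(0,1)$ such that, for all $j$ and all unit $y$,
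$$
\mathbb E\|g'_{0,j}\|^{2\sigma}\le Ce^{2\sigma(h-3\eta)j},\qquad\mathbb E|g''_{0,j}y|^{-2\sigma}\le Ce^{-2\sigma(h-\eta)j}. \tag{26}
$$

*Distance from $W$.* Put $e_k=\omega_k''/|\omega_k''|$ and $\zeta_k=\omega_k'/|\omega_k''|$. Then $\zeta_{k+1}=(g_k'\zeta_k+b_ke_k)/|g_k''e_k|$. Iterating, and using that $b_k$ and $(g_k')^{-1}$ are bounded, we obtain
$$
|\zeta_0|\le C\sum_{j=1}^JT_j+T_J|\zeta_{-J}|,\qquad T_j=\frac{\|g'_{-j,0}\|}{|g''_{-j,0}e_{-j}|}.
$$
The vector $e_{-j}$ is independent of $g_{-j,0}$. Hence (26) and the Cauchy–Schwarz inequality give $\mathbb ET_j^\sigma\le Ce^{-2\sigma\eta j}$. Since $\zeta$ is stationary, $T_J|\zeta_{-J}|\to0$ in probability. It follows that $\mathbb E|\zeta_0|^\sigma\le C\sum_j\mathbb ET_j^\sigma<\infty$. As $1/|\omega_0''|\le1+|\zeta_0|$, also $\mathbb E|\omega_0''|^{-\sigma}<\infty$.

Finally, $|g_{0,\tau}\omega_0|\ge|\omega_0''|\,|g''_{0,\tau}e_0|$. Independence and (26) give
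$$
\mathbb E|g_{0,\tau}\omega_0|^{-\sigma}\le Ce^{-\sigma(h-\eta)\tau}.
$$
By Markov's inequality, the sum in (24) falls below $(h-2\eta)\tau$ with probability at most $Ce^{-\sigma\eta\tau}$. Since $\eta$ is arbitrarily small, the lemma follows. ∎

## References

[1] P. B. Cox and R. Tóth, "On the connection between different noise structures for LPV-SS models," arXiv:1610.09173, 2016.

[2] J. J. Deyst and C. F. Price, "Conditions for asymptotic stability of the discrete minimum-variance linear estimator," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[3] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[4] J. Sun and M. Cantoni, "On Riccati contraction in time-varying linear-quadratic control," arXiv:2305.06003, 2023.

[5] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

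[6] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[7] P. Bougerol, "Almost sure stabilizability and Riccati's equation of linear systems with random parameters," *SIAM J. Control Optim.*, vol. 33, 1995.

[8] C. E. de Souza, M. R. Gevers, and G. C. Goodwin, "Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[9] F. M. Callier and J. Winkin, "Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems," *J. Math. Anal. Appl.*, vol. 192, 1995.

[10] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

[11] M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, "Degenerate Kalman filter error covariances and their convergence onto the unstable subspace," *SIAM/ASA J. Uncertain. Quantif.*, vol. 5, 2017.

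[12] B. Ni and Q. Zhang, "Stability of the Kalman filter for continuous time output error systems," *Systems Control Lett.*, vol. 94, 2016.

[13] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, 1973.

[14] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[15] S. Kar, B. Sinopoli, and J. M. F. Moura, "Kalman filtering with intermittent observations: weak convergence to a stationary distribution," arXiv:0903.2890, 2009.

[16] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[17] R. Aoun and Y. Guivarc'h, "Random matrix products when the top Lyapunov exponent is simple," arXiv:1705.09593, 2017.
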